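# Exact Order-Based Learning of Bounded-Rate Zero-Inflated Count DAGs in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of learning a directed acyclic graph (DAG) from zero-inflated Poisson or negative binomial counts. Suppose that the conditional rates, the dispersions and the node-wise $\ell_1$ norms of the coefficients are bounded, and that edge strengths are bounded below. We prove that a DAG on $p$ nodes can be recovered exactly from $O(\log p)$ observations in time $O(p^{2-\rho})$, where $\rho>0$ and the implied constants depend on these bounds and on the link. This is asymptotically less time than it takes to write down the correlation matrix. The ordering and the dispersions are unknown, the out-degrees are unrestricted, and no faithfulness or eigenvalue condition is imposed. The method rests on a convex loss whose minimum risk is zero at a sink and negative at every other node. We also show that the order-based zero-inflated Poisson likelihood can trap random-to-random (R2R) hill climbing from all but an exponentially small fraction of initial orderings, even with infinite data. With known dispersions, a score built from the convex loss has no such traps, and R2R finds an ordering shared by heterogeneous datasets in fewer than $p^3$ expected proposals.

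## 1 Introduction

Zero-inflated count DAGs are used to infer gene regulation from single-cell RNA sequencing data. Their attraction is that observational data identify the direction of every edge (Choi et al., 2020; Choi and Ni, 2023). Their drawback is that the graph is found by a combinatorial or nonconvex search, with no guarantee of success.

Taskin, Choi and Chang (2026) improve this search in a method called ZIO, which performs R2R hill climbing over orderings shared by several datasets. They prove that the global maximizer of their score is consistent for fixed $p$, and they point out three gaps. First, it is open whether the Gaussian guarantees for R2R moves have a zero-inflated counterpart. Second, their theory requires exhaustive parent selection, while their implementation uses stepwise selection, optionally accelerated by shortlists. Third, the cost restricts the method to tens of variables. Behind all three is the question of whether the identified graph can be computed efficiently.

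We answer this question for models with bounded rates, dispersions and coefficient norms and a minimum edge strength. Exhaustive selection of $d$ parents per node requires on the order of $p^{d+1}$ fits. Theorem 1 recovers the ordering and all edges in time $O(p^{2-\rho})$, so the exponent is below two for every fixed choice of the model bounds. The result includes negative binomial counts with unknown node-specific dispersions. The algorithm is a form of forward selection with shortlists, applied to a new loss (Theorem 2).

We also settle the question about R2R paths. For the likelihood score, non-decreasing paths to a true ordering need not exist (Theorem 3). For a score based on the new loss, with known dispersions and a common ordering, strictly increasing paths exist from every starting point (Theorem 4).

## 2 Preliminaries

### 2.1 Structure learning of DAG models

**Count data.** Overdispersion and moment-ratio methods learn Poisson and related DAGs in polynomial time under separation and design conditions (Park and Raskutti, 2015; Park and Park, 2019a,b). Their guarantees do not cover parent-dependent zero inflation. Sato et al. (2025) fit zero-inflated DAGs by continuous optimization. For generalized linear DAGs, Deng et al. (2026) give finite-sample guarantees for global minimizers of a nonconvex objective, with $n$ at least of order $p^4$. Song et al. (2026) order count variables using $O(p^2)$ evaluations of a learned score function, and prove consistency provided that this function is accurately estimated. We know of no earlier algorithm that provably recovers zero-inflated count DAGs in time polynomial in $p$ with an exponent bounded independently of the in-degree.

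**Order-based methods.** The Gaussian results on R2R moves are due to Chang and Kim (2025) and Chang and Taskin (2026). Ghoshal and Honorio (2018) recognize sinks of linear models by regressing each node on all others, and Shah et al. (2026) extend this to losses matched to a known additive noise. We borrow this principle. Polinelli et al. (2024) use a related idea, the known Pearson risk of a causal generalized linear model. Our loss resembles the interaction screening objective of Vuffray et al. (2016).

**Fast structure learning.** Nearly quadratic time is the standard benchmark for sparse Ising models, where no ordering has to be found (Bresler, 2015; Klivans and Meka, 2017). Finding correlated variables faster by bucketing is classical (Paturi et al., 1989; Indyk and Motwani, 1998), and such searches have been used to accelerate greedy convex optimization (Dhillon et al., 2011). Peixoto (2024) applies neighbor search heuristically to undirected network reconstruction. A DAG adds an obstacle: sinks are removed in as many as $p$ successive rounds, and each removal changes every remaining regression.

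### 2.2 Notation

For a DAG $G$ on $[p]$, let $\mathrm{Pa}_j$ be the parents of $j$ and $\mathrm{Nd}_j$ its non-descendants, excluding $j$. A set $A$ is *ancestral* if it contains the parents of its members. A *sink of $A$* is a member with no child in $A$. For an ordering $\sigma$, let $\sigma^{-1}(j)$ be the position of $j$ and $P_j^\sigma$ its predecessors. The set of topological orderings of $G$ is $\mathcal L(G)$. An R2R move removes one node from an ordering and reinserts it elsewhere.

Let $\xi_\kappa$ be a gamma variable with mean one and variance $\kappa$, with $\xi_0=1$. We write $\mathrm{NB}(\lambda,\kappa)$ for the Poisson law with random mean $\lambda\xi_\kappa$. Running times count arithmetic operations, elementary functions, memory accesses and random draws at unit cost.

## 3 Order-based structure learning with a convex loss

### 3.1 Model specification

**Single DAG estimation.** Fix a known nondecreasing link $h$ on $\mathbb N_0$ with $0=h(0)<h(1)<h(3)$ and $h(x)\le x$. The law of $X=(X_1,\dots,X_p)$ factorizes over $G$. Given its parents, $X_j$ is zero with probability $\eta_j$ and otherwise follows $\mathrm{NB}(\lambda_j,\kappa_j)$, where

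$$
\operatorname{logit}\eta_j=g_j^*(X)=\delta_j+\sum_{i\in\mathrm{Pa}_j}\alpha_{ji}h(X_i),\qquad
\log\lambda_j=f_j^*(X)=\gamma_j+\sum_{i\in\mathrm{Pa}_j}\beta_{ji}h(X_i).
$$

The zero-inflated Poisson (ZIP) model of Taskin et al. (2026) is the case $h(x)=x$ and $\kappa_j=0$. Fix $B\ge1$ and $\theta\in(0,1]$.

**Assumption 1** (Bounded parameters). For all $j$, $\kappa_j\le B$ and $|\delta_j|+|\gamma_j|+\sum_i(|\alpha_{ji}|+|\beta_{ji}|)\le B$.

**Assumption 2** (Bounded rates). For all $j$ and all parent values, $\lambda_j\le B$.

**Assumption 3** (Edge strength). Every edge $i\to j$ has $|\alpha_{ji}|+|\beta_{ji}|\ge\theta$.

The in-degree is then at most $d=\lfloor B/\theta\rfloor$. Bounded rates are the condition that Taskin et al. (2026) offer for their exponential moment requirement. For unbounded $h$, this condition forces $\beta_{ji}\le0$, as in their simulations, and leaves the signs of $\alpha_{ji}$ free. For a bounded link, such as a capped count or a Hill function, it follows from Assumption 1 after enlarging $B$, and all signs are allowed.

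**Theorem 1.** *For every $(B,\theta,h)$ there are $\rho>0$, $C<\infty$ and a randomized algorithm with the following property. Suppose that Assumptions 1–3 hold, and let $\tau\in(0,1/2)$. Given $n\ge C\log(p/\tau)$ independent observations, and no knowledge of the ordering or the dispersions, the algorithm returns $G$ with probability at least $1-\tau$ in time at most $Cp^{2-\rho}\log(p/\tau)$.*

The proofs are in Section A of the supplementary material.

**Multiple DAG estimation.** Now let $K$ datasets have sizes $n_k$, graphs $G^{(k)}$ and unrelated parameters.

**Corollary 1.** *Suppose that each dataset satisfies Assumptions 1–3 and $n_k\ge C\log(pK/\tau)$. With probability at least $1-\tau$, in time $O(Kp^{2-\rho}\log(pK/\tau))$, one can recover all $K$ graphs, decide whether they have a common ordering, and find one if they do.*

**Remark 1.** The sample size has the optimal order in $p$. The model class contains $\exp\{\Omega(p\log p)\}$ directed matchings, and one observation has entropy $O(p)$. Fano's inequality therefore requires $n=\Omega(\log p)$.

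### 3.2 A convex characterization of sinks

For a dispersion $\kappa$, put

$$
m_1(x)=x,\qquad m_2(x)=\frac{x(x-1)}{1+\kappa},\qquad m_3(x)=\frac{x(x-1)(x-2)}{(1+\kappa)(1+2\kappa)},
$$

and define the loss and risk

$$
\ell_\kappa(x,t)=m_1(x)e^{t}+m_3(x)e^{-t}-2m_2(x),\qquad R_j(f)=\mathbb E\,\ell_{\kappa_j}(X_j,f(X)).
$$

The loss is convex in $t$ and vanishes at $x=0$. If $f$ depends only on non-descendants of $j$, the factorial moments of the negative binomial law give

$$
R_j(f)=2\,\mathbb E\big[(1-\eta_j)\lambda_j^2\{\cosh(f-f_j^*)-1\}\big]\ge0. \tag{1}
$$

Negative risk therefore certifies that $f$ uses a descendant.

Such a certificate can always be found in a small additive class. Let $y_0$ be an integer. The *atoms* of node $i$ are the functions $\pm(B+1)h(x_i)$ and $\pm(B+1)\mathbf 1\{x_i=y\}$ for $1\le y\le y_0$. A dummy node $X_0\equiv1$ supplies constants. Let $\mathcal F(S)$ be the convex hull of the atoms of $S\cup\{0\}$.

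**Theorem 2.** *There are $y_0$ and $c_0>0$, depending only on $(B,h)$, such that under Assumptions 1–3, for every ancestral set $A$ and every $j\in A$,*

$$
\inf_{f\in\mathcal F(A\setminus\{j\})}R_j(f)\ \begin{cases}=0,&\text{if } j \text{ is a sink of } A,\\ \le-c_0\theta^2,&\text{otherwise.}\end{cases}
$$

We set $\varepsilon=c_0\theta^2/9$. Empirical risks are computed from the truncated counts $\bar X_i=\min(X_i,L)$, for a constant $L$ chosen in the proof.

### 3.3 Forward selection with shortlists

The algorithm of Theorem 1 has three parts.

**Dispersions.** The rate $\lambda_j$ is a discrete random variable, so it cannot imitate gamma noise. Hence the marginal law of $X_j$ determines $\kappa_j$, which can be estimated before anything is known about the graph.

**Ordering.** Each node seeks a certificate by Frank–Wolfe steps $f\leftarrow(1-\nu)f+\nu a$, starting from $f=0$. We call the sequence of atoms $a$ its *path*. Paths have length below a constant $T$. To find the next atom, we group nodes that have identical counts on a small block of observations, screen one representative per group, and verify a shortlist. This search takes time sublinear in $p$.

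Removing a sink destroys the certificates that use it. We therefore select atoms by random priorities, which makes the expected number of repairs per node polylogarithmic.

> **Algorithm 1: Sink removal with certificate repair**
>
> 1. Draw independent uniform orders $\prec_1,\dots,\prec_T$ on $\{0,\dots,p\}$. Set $A=[p]$, give each node an empty path, and call Extend$(j)$ for all $j$.
> 2. While $A\neq\emptyset$, remove the smallest marked node $s$ from $A$ and put it in the last free position of $\hat\sigma$. For each unmarked $j$ whose path uses $s$, cut the path just before its first use of $s$ and call Extend$(j)$.
>
> Extend$(j)$: While the empirical risk of the predictor of $j$ exceeds $-3\varepsilon$, search $(A\setminus\{j\})\cup\{0\}$ for an atom, using $\prec_t$ for step $t$ of the path. If one is found, append it. Otherwise mark $j$ and stop.

**Edges.** Given the ordering, we estimate each node's conditional probability of zero. Inverse probability weighting then simulates knockouts, which set chosen nodes to zero. Once all parents of $j$ later than $i$ are knocked out, a further knockout of $i$ changes the law of $X_j$ exactly when $i$ is a parent. The same shortlist search finds the parents from last to first.

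### 3.4 Hill climbing with the random-to-random operator

Up to scaling and an additive constant, the population ZIO score is $-D(\sigma)$. Here $D(\sigma)$ is the infimum of $\mathrm{KL}(P\|P')$ over ZIP DAG laws $P'$ consistent with $\sigma$, and $P$ is the true law. Taskin et al. (2026) observe local modes in finite samples. The next result shows that more data need not remove them.

**Theorem 3.** *There are constants $B,\theta$ and, for every $p$ divisible by six, a ZIP DAG of in-degree three satisfying Assumptions 1–3, with the following property. From at least a fraction $1-(4/5)^{p/6}$ of all orderings, every R2R path to $\mathcal L(G)$ contains a step that strictly increases $D$.*

*Consequently, fix $p$ and run ZIO with exact parent selection over a sufficiently large parameter box, from a uniform initial ordering. The probability that it ever reaches $\mathcal L(G)$ is at most $(4/5)^{p/6}+o(1)$ as $n\to\infty$.*

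The convex loss removes these traps. Call $j$ *flagged* under $\sigma$ if, in some dataset, the minimum empirical risk over $\mathcal F(P_j^\sigma)$ is at most $-4\varepsilon$. It suffices to solve these convex programs deterministically to accuracy $\varepsilon$. Define

$$
\mathrm{Score}(\sigma)=-\sum_{j=1}^p2^{\sigma^{-1}(j)}\,\mathbf 1\{j\text{ is flagged under }\sigma\}.
$$

**Theorem 4.** *Suppose that $K$ datasets satisfy Assumptions 1–3, have known dispersions and admit a common ordering. There is $C=C(B,h)$ such that, if $n_k\ge C\theta^{-C}\log(pK/\tau)$ for all $k$, the following hold with probability at least $1-\tau$.*

1. *The maximizers of $\mathrm{Score}$ are exactly the orderings in $\bigcap_k\mathcal L(G^{(k)})$.*
2. *Every other ordering has a strictly better R2R neighbor.*
3. *From any start, hill climbing with uniform R2R proposals reaches a maximizer in fewer than $p^3$ expected proposals.*

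Here the sample size is polynomial in $1/\theta$, although the in-degree may be as large as $B/\theta$.

## 4 Limitations

**Constants.** Theorem 1 concerns growth in $p$ with $(B,\theta,h)$ fixed. Its tuning constants come partly from compactness arguments, $C$ may be very large, and $\rho$ may be very small. We report no experiments and claim no speed-up at present data sizes.

**Model.** Assumption 2 excludes positive rate coefficients under an unbounded link. Hidden confounders and cell-specific sequencing depths are not covered.

**Heterogeneity.** Our guarantees require each dataset to be large enough on its own. They do not quantify the statistical gain from pooling.

# Supplementary material

## A Proofs

The positive constants $c,C$ may change between lines. They depend only on $(B,h)$, except in Sections A3 and A4, where they may also depend on $\theta$ and on fixed tolerances. The notation $\tilde O$ hides a constant power of $\log p$.

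### A1 Preliminary bounds

Given $X_{\mathrm{Nd}_j}$, the $r$th factorial moment of $X_j$ is $(1-\eta_j)\lambda_j^r\prod_{s=0}^{r-1}(1+s\kappa_j)$. Expanding in falling factorials gives, for $r,q\in\{1,2,3\}$,

$$
\mathbb E[m_r(X_j)\mid X_{\mathrm{Nd}_j}]=(1-\eta_j)\lambda_j^r,\qquad
\mathbb E[m_3(X_j)X_j^q\mid X_{\mathrm{Nd}_j}]\le C(1-\eta_j)\lambda_j^3. \tag{A1}
$$

The first identity proves (1). With $z=1+1/(2B^2)$, the generating function $\{1-\kappa\lambda(z-1)\}^{-1/\kappa}$ and Jensen's inequality give

$$
\mathbb E[z^{X_j}\mid X_{\mathrm{Nd}_j}]\le e,\qquad \pi_j:=\mathbb P(X_j=0\mid X_{\mathrm{Pa}_j})\ge e^{-B}. \tag{A2}
$$

Thus the counts have uniformly exponential tails, and $f_j^*$ and $g_j^*$ have second moments at most $C$. In particular, $|f_j^*|+|g_j^*|\le C$ with probability at least $1/2$. The mass of $\mathrm{NB}(\lambda,\kappa)$ at one is $\lambda(1+\kappa\lambda)^{-1-1/\kappa}\ge c\lambda$. Hence

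$$
\omega_j:=\mathbb E[(1-\eta_j)\lambda_j^2]\ge c,\qquad \mathbb P(X_j\ge1)\ge c. \tag{A3}
$$

The next lemma replaces faithfulness. It says that a monotone change in a parent is visible in the child's marginal law, even when the two components of the model act in opposite directions.

**Lemma 1.** *For each $M\ge1$ there are $y_0$ and $c_1>0$, depending only on $(B,M)$, with the following property. Let $(U,V,H_0,H_1)$ be random variables with*

$$
0\le H_0\le H_1,\qquad \mathbb E(U^2+V^2+H_1^2)\le M,\qquad \mathbb E(H_1-H_0)\ge1/M.
$$

*Let $|\alpha|,|\beta|,\kappa\le B$. For $t=0,1$, let $Y_t$ be conditionally zero-inflated negative binomial with zero-inflation logit $U+\alpha H_t$, log-rate $V+\beta H_t\le\log B$ and dispersion $\kappa$. Then*

$$
\max_{1\le y\le y_0}|\mathbb P(Y_1=y)-\mathbb P(Y_0=y)|\ge c_1(|\alpha|+|\beta|).
$$

*Proof.* Put $H_t=(1-t)H_0+tH_1$, and define a measure on $\mathbb R\times(-\infty,\log B]$ by

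$$
\mu(\cdot)=\mathbb E\Big[(H_1-H_0)\int_0^1\mathbf 1\{(U+\alpha H_t,V+\beta H_t)\in\cdot\}\,dt\Big].
$$

Its mass lies in $[1/M,\sqrt M]$. By Cauchy–Schwarz, its first absolute moments are bounded in terms of $(B,M)$, so these measures form a tight family. Let $\eta(u)$ be the logistic function and $k_y(v)$ the mass of $\mathrm{NB}(e^v,\kappa)$ at $y$. For $y\ge1$, the fundamental theorem of calculus gives

$$
\mathbb P(Y_1=y)-\mathbb P(Y_0=y)=\int(1-\eta)\{-\alpha\eta k_y+\beta\,\partial_vk_y\}\,d\mu. \tag{A4}
$$

Since $\partial_vk_y=k_y(y-e^v)/(1+\kappa e^v)$, we have $\sum_y|\partial_vk_y|\le2B$. The integrand is bounded and jointly continuous in $(u,v,\kappa,\alpha,\beta)$.

Suppose that the lemma fails for $(y_0,c_1)=(r,1/r)$ for every $r$. Along a subsequence of counterexamples, $\mu$ converges weakly to a nonzero measure, $\kappa$ converges, and $(\alpha,\beta)/(|\alpha|+|\beta|)\to(a,b)\ne(0,0)$. For these limits, the integral in (A4) vanishes for every $y\ge1$. Multiply by $1-(1-s)^y$ and sum over $y$. With $F_s(v)=1-\mathbb E\exp(-se^v\xi_\kappa)$, we get

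$$
\int(1-\eta)\{-a\eta F_s+b\,\partial_vF_s\}\,d\mu=0,\qquad 0<s<1.
$$

The left side is holomorphic on $\operatorname{Re}s>0$, so it vanishes for all $s>0$. As $s\to\infty$, we have $F_s\to1$ and $\partial_vF_s=\mathbb E[se^v\xi_\kappa\exp(-se^v\xi_\kappa)]\to0$, and both are bounded by one. Thus $a\int\eta(1-\eta)\,d\mu=0$, so $a=0$. Since $\partial_vF_s>0$, also $b=0$, a contradiction. ∎

We fix $M=M(B,h)$ large enough for the two applications below. This fixes $y_0$ and $c_1$.

### A2 Proof of Theorem 2

*Proof.* If $j$ is a sink of $A$, then $\mathrm{Pa}_j\subseteq A\setminus\{j\}\subseteq\mathrm{Nd}_j$. By (1), the infimum is zero and is attained at $f_j^*$.

Otherwise, let $w$ be the first child of $j$ in $A$ under some topological ordering. Every other parent of $w$ lies in $\mathrm{Nd}_j$, since a directed path from $j$ to such a parent would begin with an earlier child in $A$.

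By (A1), the functions $m_1(X_j)\lambda_j/\omega_j$ and $m_3(X_j)/(\lambda_j\omega_j)$ are probability densities with respect to the true law. Call the resulting laws $P_0$ and $P_1$. They give $X_{\mathrm{Nd}_j}$ the same marginal law, whose density $(1-\eta_j)\lambda_j^2/\omega_j$ is at most $C$. Neither changes the conditional law of $X_w$ given $(X_{\mathrm{Nd}_j},X_j)$.

Given $X_{\mathrm{Nd}_j}$, the likelihood ratio of $X_j$ under $P_1$ to that under $P_0$ is proportional to $(x-1)(x-2)$, which is nondecreasing on the positive integers. We can therefore couple the two versions so that $X_j^{(0)}\le X_j^{(1)}$. Moreover, $X_j^{(1)}\ge3$ always, and $X_j^{(0)}=1$ with conditional probability at least $c$.

Apply Lemma 1 with $H_t=h(X_j^{(t)})$, letting $U$ and $V$ collect the intercepts and the other parents of $w$. We have $\mathbb E(H_1-H_0)\ge c\{h(3)-h(1)\}$, and the moment condition follows from (A1), (A2) and the density bound. Hence for some $y\le y_0$, the probabilities $q_t=P_t(X_w=y)$ satisfy $|q_1-q_0|\ge c_1\theta$.

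Take $s=(q_1-q_0)/4$ and $f=f_j^*+s\mathbf 1\{x_w=y\}$, which lies in $\mathcal F(A\setminus\{j\})$. Since $e^s-1\le s+s^2$ for $|s|\le1$,

$$
R_j(f)=\omega_j\{(e^s-1)q_0+(e^{-s}-1)q_1\}\le-\omega_j(q_1-q_0)^2/8.
$$

The claim follows from (A3). ∎

We next control truncation. Let $R_j^L(f)=\mathbb E\,\ell_{\kappa_j}(\bar X_j,f(\bar X))$, where $L>\max(y_0,3)$.

**Lemma 2.** *With $\zeta_L=C\sqrt{d+1}\,e^{-cL}$, the following hold.*

*(a) If $f$ depends only on $\mathrm{Nd}_j$, then $R_j^L(f)\ge-\zeta_L$.*

*(b) If $f=f_j^*+s\mathbf 1\{x_w=y\}$ with $|s|\le1$ and $y\le y_0$, then $R_j^L(f)\le R_j(f)+\zeta_L$.*

*(c) For each $u>0$ there are $L_0$ and $u'>0$, uniform over the model class and over $p$, with the following property. If $L\ge L_0$, $f$ depends only on $\mathrm{Nd}_j$ and $R_j^L(f)\le u'$, then $\mathbb E|\min(e^{f(\bar X)},B)-\lambda_j|^2\le u$.*

*Proof.* Let $a_r=(1-\eta_j)\lambda_j^r$ and $\bar a_r=\mathbb E[m_r(\bar X_j)\mid X_{\mathrm{Nd}_j}]$. By (A2), $0\le a_r-\bar a_r\le Ce^{-cL}$. With $f^\circ=\frac12\log(\bar a_3/\bar a_1)$, the conditional risk in (a) equals

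$$
2\sqrt{\bar a_1\bar a_3}\,\{\cosh(f-f^\circ)-1\}+2\big(\sqrt{\bar a_1\bar a_3}-\bar a_2\big). \tag{A5}
$$

Since $a_1a_3=a_2^2$, the second term is at least $-2\sqrt{a_1a_3-\bar a_1\bar a_3}\ge-\zeta_L$. This proves (a).

In (c), the first term of (A5) has mean at most $u'+\zeta_L$. The event $\{|f_j^*|+|g_j^*|\le b\}$ has probability at least $1-C/b$. On this event, as $L\to\infty$, the $\bar a_r$ stay bounded away from zero and $f^\circ\to f_j^*$ uniformly. Markov's inequality shows that $f(\bar X)-f_j^*(X)\to0$ in probability, uniformly, as $L\to\infty$ and $u'\to0$. Boundedness then gives (c).

For (b), the two losses agree unless some count in $\mathrm{Pa}_j\cup\{j\}$ exceeds $L$. This event has probability at most $C(d+1)e^{-cL}$. We have $e^{f_j^*(\bar X)}\le B$ and $e^{-f_j^*(\bar X)}\le C/\lambda_j$. The second bound is immediate for bounded $h$, and follows from $\beta_{ji}\le0$ for unbounded $h$. The truncated loss therefore exceeds the original loss by at most $C\{m_1(X_j)+m_2(X_j)+m_3(X_j)/\lambda_j\}$. This has a bounded second moment by (A1) and (A2), and Cauchy–Schwarz gives (b). ∎

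### A3 Dispersion estimation and the shortlist search

**Lemma 3.** *For each $u>0$ there is an estimator $\hat\kappa_j\in[0,B]$, computed from $n$ observations of $X_j$ alone in time $O(n)$, with $\mathbb P(|\hat\kappa_j-\kappa_j|>u)\le Ce^{-cn}$.*

*Proof.* Consider tuples consisting of node parameters that satisfy Assumptions 1 and 2, with $d$ parent slots, and a law on $\mathbb N_0^d$ whose coordinates satisfy $\mathbb Ez^{X_i}\le e$. These tuples form a compact set, on which each probability $\mathbb P(X_j=y)$ is continuous.

We claim that the law of $X_j$ determines $\kappa$. A Poisson mixture determines its mixing law, through the Laplace transform. On the logarithmic scale, the positive part of that law is $\mu*\mathrm{Law}(\log\xi_\kappa)$. Here $\mu$ is the law of $\log\lambda_j$ weighted by $1-\eta_j$, a nonzero purely atomic measure.

Suppose that $(\mu,\kappa)$ and $(\mu',\kappa')$ give the same law, with $\kappa>\kappa'$. In distribution, $\xi_\kappa=\xi_{\kappa'}\xi$ for an independent positive $\xi$ that has a density. For $\kappa'>0$ this is the beta–gamma identity, and for $\kappa'=0$ it is trivial. The characteristic function of $\log\xi_{\kappa'}$ has no zeros, because the gamma function has none. Cancelling it gives $\mu'=\mu*\mathrm{Law}(\log\xi)$. The right side has a density, a contradiction.

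By compactness, there are $y_1$ and $u_1>0$ such that two tuples whose probabilities of $0,\dots,y_1$ agree within $3u_1$ have dispersions within $u$. Fix a finite $u_1$-net of tuples for this distance, and return the dispersion of the member closest to the empirical frequencies. This succeeds if the frequencies are accurate within $u_1$, and Hoeffding's inequality applies. ∎

We now describe the search. Each node $i$ carries a variable $Y_i=Y_i(X)$, computable in constant time, with values in a set $\mathcal Y$ of constant size $|\mathcal Y|\ge2$. A *query* $Q$ consists of a constant number of functions $Q_b(X,y)$, each bounded by a constant $H$ and computable in constant time. Put

$$
v(i,b)=\mathbb E\,Q_b(X,Y_i),\qquad v(i)=\max_bv(i,b).
$$

A *list* is an ordered set of nodes. A search may be restricted to a suffix of a list.

**Lemma 4.** *Fix a tolerance $u>0$ and a family of at most $p^{C_1}$ queries. For large $p$, take an independent batch of $\lceil C\log p\rceil$ observations. There are constants $\rho_0>0$ and $r_0$ and a search procedure that returns a pair $(i,b)$ or nothing. Preparing a list costs $\tilde O(p)$, inserting or deleting a node costs $\tilde O(1)$, and a search costs $\tilde O(p^{1-\rho_0})$. With probability at least $1-1/p$, the following hold for all queries in the family and all lists.*

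*(a) A returned pair has $v(i,b)\ge u$.*

*(b) If the list contains $i^\circ$ with $v(i^\circ)\ge4u$, then a node no later than $i^\circ$ is returned.*

*(c) The returned node is the first member of the list in one of $r_0$ sets $D_1(Q),\dots,D_{r_0}(Q)$. These sets depend only on $Q$ and the data, and $b$ depends only on $Q$, $i$ and the data.*

*Proof.* Select $r_0$ disjoint blocks of $m=\lfloor\log p/(2\log|\mathcal Y|)\rfloor$ observations. For each block, group the nodes by their $m$ values of $Y_i$. There are at most $\sqrt p$ groups. Store each group in a balanced search tree, in list order.

Call $i$ *shortlisted* in a block if the block mean of $Q_b(X,Y_i)$ is at least $7u/2$ for some $b$. This depends only on the group of $i$, so all shortlisted groups are found in time $\tilde O(\sqrt p)$. Call $i$ *verified* if its largest mean over the whole batch is at least $2u$, and associate with it the first maximizing $b$. Let $D_r(Q)$ consist of the verified nodes shortlisted in block $r$.

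For each block, merge the shortlisted groups with a heap and examine their nodes in list order. Stop at the first verified node, or give up after $\lceil p^{1-\rho_0}\rceil$ nodes. Return the earliest node found in any block. For $\rho_0\le1/2$, the costs and (c) follow.

By Hoeffding's inequality and a union bound, all whole-batch means are within $u$ of their expectations with probability at least $1-1/(2p)$. Then (a) holds, and every node with $v(i)\ge3u$ is verified.

For fixed $Q$, $i$ and block, the probability that some block mean errs by $u/2$ or more is at most $C\exp\{-mu^2/(8H^2)\}$. This is at most $p^{-2\rho_0}$ for a suitable $\rho_0$. Let $v(i^\circ)\ge4u$. Call a block *good* if it shortlists $i^\circ$ and shortlists fewer than $p^{1-\rho_0}$ nodes with $v(i)<3u$. By Markov's inequality, a block fails to be good with probability at most $3p^{-\rho_0}$.

The blocks are independent. For a large constant $r_0$, every pair $(Q,i^\circ)$ therefore has a good block with probability at least $1-1/(2p)$. Whatever the list, the scan of a good block finds a verified node no later than $i^\circ$ before giving up. This proves (b). ∎

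**Forward selection.** Let $J(f)=\mathbb E\,\phi(X,f(\bar X))$, where $\phi(X,t)$ is convex in $t$. Suppose that $\phi$ and its first two derivatives in $t$ are bounded by a constant for $|t|\le(B+1)L$, and are computable in constant time. Index the atoms of a node by $b$, writing them as $a_b(x_i)$. For the current predictor $f$, use $Y_i=\bar X_i$ and the query

$$
Q_b(X,y)=\partial_t\phi(X,f(\bar X))\,\{f(\bar X)-a_b(y)\}.
$$

On the event of Lemma 4, two facts hold.

**(F1)** If $J(f)-\min_{\mathcal F(S)}J\ge4u$, a search of $S\cup\{0\}$ returns an atom. Indeed, convexity bounds this difference by $\max_{i\in S\cup\{0\}}v(i)$.

**(F2)** Every path has length below a constant $T$. Indeed, for a returned atom $a$, Taylor's theorem gives $J((1-\nu)f+\nu a)\le J(f)-\nu u+H'\nu^2$ with a constant $H'\ge u$. With $\nu=u/(2H')$, each step lowers the bounded function $J$ by at least $u^2/(4H')$.

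The constant $T$ depends only on $u$ and the bounds on $\phi$ and the atoms. There are $p^{O(1)}$ pairs consisting of a target node and a path of length at most $T$. We apply Lemma 4 to all of their queries at once, so adaptive choices are covered.

### A4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We may assume that $p$ exceeds any fixed constant, by adding simulated isolated nodes. We use five independent batches of $O(\log p)$ observations: one for the dispersions, one for the ordering, two for the regressions and one for the edges. Each is analyzed conditionally on the earlier ones.

By Lemma 3, with probability at least $1-1/p$ all dispersions are estimated to any prescribed constant accuracy. For fixed $L$, the truncated loss is uniformly Lipschitz in $\kappa$. We choose this accuracy after all other tolerances and truncation levels.

**Step 1: Algorithm 1 is correct.** Choose $L$ with $\zeta_L\le\varepsilon/2$. Let $J_j$ be the truncated risk computed with $\hat\kappa_j$, and require $|J_j-R_j^L|\le\varepsilon/2$. For ancestral $A$, Theorem 2 and Lemma 2 give

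$$
\min_{\mathcal F(A\setminus\{j\})}J_j\ \begin{cases}\ge-\varepsilon,&\text{if } j \text{ is a sink of } A,\\ \le-8\varepsilon,&\text{otherwise.}\end{cases} \tag{A6}
$$

Use search tolerance $u=\varepsilon$. With probability at least $1-2/p$, Lemma 4 applies and the empirical risk of every path of length at most $T$ is within $\varepsilon$ of its expectation.

Suppose that the current set $A$ is ancestral. A sink has empirical risk at least $-2\varepsilon$ for every available path. It thus holds no certificate, and by (F2) a call to Extend ends by marking it. A non-sink without a certificate has $J_j(f)>-4\varepsilon$, so its search succeeds by (A6) and (F1). By (F2), its call ends with a certificate.

Sinks remain sinks when other nodes are removed. By induction, the marked nodes are exactly the sinks in every round, $A$ stays ancestral, and $\hat\sigma\in\mathcal L(G)$.

**Step 2: few repairs are needed.** Condition on data for which Step 1 holds. The algorithm always removes the smallest sink. The removal sequence is therefore determined by $G$ and does not depend on the random priorities. Regard node $0$ as removed last.

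For a fixed set $D$, call $i\in D$ a *$t$-record* if it comes first under $\prec_t$ among the members of $D$ removed no earlier than $i$. The expected number of $t$-records is $\sum_{s\le|D|}1/s\le1+\log(p+1)$.

Fix $j$. By Lemma 4(c), a node chosen at step $t$ is a $t$-record of some $D_r(Q)\setminus\{j\}$, where $Q$ is the query of the preceding path. Let $\mathcal P_t$ be the set of all paths of length $t$ obtainable by such choices, with the associated atoms. The set $\mathcal P_{t-1}$ depends only on $\prec_1,\dots,\prec_{t-1}$, so

$$
\mathbb E|\mathcal P_t|\le r_0\{1+\log(p+1)\}\,\mathbb E|\mathcal P_{t-1}|.
$$

A path is discarded only when one of its nodes is removed, so it is created at most once. Each search either creates a path or marks $j$. The expected number of searches for $j$ is thus at most $1+\sum_{t\le T}\mathbb E|\mathcal P_t|=\tilde O(1)$.

We maintain $T$ lists, deleting $j$ temporarily during its own searches. We also keep pointers from each node to the paths that use it, and a heap of marked nodes. The expected total time is $\tilde O(p^{2-\rho_0})$.

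**Step 3: probabilities of zero.** Fix $u_*>0$. We construct functions $\hat\pi_j$, computable in constant time and valued in a fixed finite subset of $[e^{-B},1]$, with

$$
\mathbb E|\hat\pi_j-\pi_j|\le u_*\quad\text{for all }j. \tag{A7}
$$

List the nodes in the reverse of $\hat\sigma$, followed by $0$. Each $P_j^{\hat\sigma}\cup\{0\}$ is then a suffix. Choose a new truncation level $L$ and tolerance $u$. Forward selection, run until a search returns nothing, minimizes a risk over $\mathcal F(P_j^{\hat\sigma})$ within $4u$ by (F1). It uses $O(1)$ searches per node by (F2).

First apply it to the truncated loss $\ell_{\hat\kappa_j}$, obtaining $\hat f_j$, and set $\hat\lambda_j=\min(e^{\hat f_j(\bar X)},B)$. Lemma 2(b) gives $R_j^L(f_j^*)\le\zeta_L$. By Lemma 2(c), $\|\hat\lambda_j-\lambda_j\|_2$ is as small as desired when $L$ is large and $u$ and the dispersion error are small.

On the next batch, apply it to $\phi(X,t)=\hat\lambda_j\log(1+e^t)-\bar X_jt$, obtaining $\hat t_j$. Set $\hat\eta_j=1/(1+e^{\hat t_j(\bar X)})$. For a function $t$ of the predecessors, define

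$$
J^\circ(t)=\mathbb E\big[\lambda_j\{\log(1+e^t)-(1-\eta_j)t\}\big].
$$

Every $t\in\mathcal F(P_j^{\hat\sigma})$ has $\|t(\bar X)\|_2\le C$, uniformly in $L$. Its risk therefore differs from $J^\circ(t(\bar X))$ by at most $C(\|\hat\lambda_j-\lambda_j\|_2+e^{-cL})$. Also, $-g_j^*\in\mathcal F(P_j^{\hat\sigma})$ and $J^\circ(-g_j^*(\bar X))\le J^\circ(-g_j^*(X))+Ce^{-cL}$. The excess of $J^\circ$ over its value at $-g_j^*(X)$ is a $\lambda_j$-weighted Bernoulli divergence. Pinsker's inequality gives

$$
2\,\mathbb E[\lambda_j(\hat\eta_j-\eta_j)^2]\le4u+C\big(\|\hat\lambda_j-\lambda_j\|_2+e^{-cL}\big).
$$

Since $\mathbb E|\log\lambda_j|\le C$, the error $\hat\eta_j-\eta_j$ can be made uniformly small in probability. Finally, $(\eta,\lambda,\kappa)\mapsto\eta+(1-\eta)\mathbb Ee^{-\lambda\xi_\kappa}$ is uniformly continuous on $[0,1]\times[0,B]^2$, with values in $[e^{-B},1]$. Substituting the estimates and rounding up to a fine grid gives (A7).

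**Step 4: edges.** Put $W_i=\mathbf 1\{X_i=0\}/\pi_i$ and $W_S=\prod_{i\in S}W_i$. By the factorization over $G$, weighting by $W_S$ gives the law $P^S$ in which the nodes of $S$ are set to zero and all other conditional laws are unchanged. For $i\notin S$,

$$
\Delta_y(i,S):=\mathbb E[W_S(W_i-1)\mathbf 1\{X_j=y\}]=P^{S\cup\{i\}}(X_j=y)-P^S(X_j=y).
$$

Suppose that $i$ precedes $j$ and that $S$ is exactly the set of parents of $j$ after $i$. The nodes before $i$ have their observational law under both knockouts. If $i\notin\mathrm{Pa}_j$, the parents of $j$ have the same law under both, so $\Delta_y(i,S)=0$. If $i\in\mathrm{Pa}_j$, apply Lemma 1 with $H_0=0$ and $H_1=h(X_i)$, using (A3). It gives $\max_{y\le y_0}|\Delta_y(i,S)|\ge c_1\theta$.

Set $u=c_1\theta/5$, and define $\hat W$ from $\hat\pi$. For $|S|\le d$, replacing $W$ by $\hat W$ changes $\Delta_y(i,S)$ by at most $2(d+1)e^{B(d+2)}u_*$. Choose $u_*$ so that this is less than $u$. Apply Lemma 4 with $Y_i=\hat W_i$ and the $p^{O(1)}$ queries

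$$
Q_{y,\pm}(X,w)=\pm\hat W_S\,(w-1)\mathbf 1\{X_j=y\},\qquad j\in[p],\ |S|\le d.
$$

For each $j$, start with $S=\emptyset$ and search its predecessors from last to first. Add the returned node to $S$, and repeat on the nodes before it, until nothing is returned.

Suppose inductively that $S$ contains the parents found so far and that none has been skipped. If a parent remains, the latest one, $i^\circ$, has $v(i^\circ)\ge4u$. Every node ahead of $i^\circ$ in the searched list has $v(i)<u$. Parts (a) and (b) of Lemma 4 force the search to return $i^\circ$. If no parent remains, all values are below $u$ and nothing is returned. Thus at most $d+1$ searches recover $\mathrm{Pa}_j$.

**Step 5: time and confidence.** Let $\rho_0$ be the smallest exponent among the applications of Lemma 4. The events concerning the data fail with total probability $O(1/p)$. When they hold, the output is $G$ and the expected time is $\tilde O(p^{2-\rho_0})$. Abort after $p^{2-\rho_0/2}$ operations. By Markov's inequality, the total failure probability is at most $p^{-\rho_0/3}$ for large $p$.

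Run $N=\lceil12\log(1/\tau)/(\rho_0\log p)\rceil$ independent copies on disjoint observations, and return the majority graph. The failure probability is at most $2^Np^{-N\rho_0/6}\le p^{-N\rho_0/12}\le\tau$. The sample size is $O(N\log p)=O(\log(p/\tau))$, and the theorem follows with $\rho=\rho_0/2$. ∎

*Proof of Corollary 1.* Apply Theorem 1 to each dataset with failure probability $\tau/K$. A common ordering exists exactly when the union of the graphs is acyclic. A topological sort decides this, and finds an ordering, in time $O(Kdp)$. ∎

### A5 Proof of Theorem 3

*Proof.* **A binary model.** Let $V_1$ and $V_2$ be disjoint sets of three nodes, and let

$$
Q(s)\propto\exp\Big(\sum_{i\in V_1,\,j\in V_2}s_is_j\Big),\qquad s\in\{\pm1\}^6.
$$

Call an ordering *pure* if its last two nodes lie in the same set, and *mixed* otherwise. Call it *logistic* if, under $Q$, the conditional log-odds of each node are affine in its predecessors. We claim that the logistic orderings are exactly the pure ones.

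We use the star–triangle identity

$$
\cosh(s_1+s_2+s_3)\propto\exp\{a(s_1s_2+s_1s_3+s_2s_3)\},\qquad a=\tfrac14\log\frac{\cosh3}{\cosh1}>0.
$$

It shows that summing out one or two nodes of the same set leaves a log-probability of degree at most two. The same holds for every marginal on at most three nodes, by the symmetry $s\mapsto-s$. So pure orderings are logistic.

Summing out one node of each set leaves a log-probability equal to a quadratic plus $\log\cosh\{s_1+s_2+a(t_1+t_2)\}$, where $(s_1,s_2)$ and $(t_1,t_2)$ are the remaining spins in the two sets. The coefficient of $s_1s_2t_1t_2$ is

$$
\frac18\log\frac{\cosh(2+2a)\cosh(2-2a)}{\cosh^2(2)\cosh^2(2a)}=\frac18\log\{1-\tanh^2(2)\tanh^2(2a)\}\ne0.
$$

The log-odds of the fourth node in a mixed ordering thus contain a cubic term, which proves the claim.

**Embedding in a ZIP model.** Let $Z_j=(1+s_j)/2$, let the $Y_j$ be independent $\mathrm{Poisson}(N)$ variables independent of $Z$, and put $X_j=Z_jY_j$. Write $Q_N$ for this law. For pure $\sigma$, define $P_{N,\sigma}$ by replacing each predecessor $Z_i$ by $X_i/N$ in the conditional log-odds. The resulting law of $X$ is a ZIP DAG with constant rates $N$.

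On the space of $(Z,Y)$, we have $|\log(dP_{N,\sigma}/dQ_N)|\le C\sum_i|Y_i/N-1|$ for an absolute constant $C$. The law of $Y$ is the same in all these models. Hence the divergences among them are $O(N^{-1/2})$.

Take the truth to be $P_{N,\sigma^*}$, where $\sigma^*$ lists $V_1$ before $V_2$. Its graph consists of a triangle on $V_1$ and all edges from $V_1$ to $V_2$. Writing $D_N$ for its divergence function, we have $D_N(\sigma)\to0$ for every pure $\sigma$.

Conversely, suppose that $D_N(\sigma)\to0$ along a subsequence. By Pinsker's inequality, some ZIP laws consistent with $\sigma$ approach the law of $X$ under $Q_N$ in total variation. Their conditional laws then approach those of $Q_N$ in mean total variation. Fix $j$, and let $b(z)\in(0,1)$ be the $Q$-probability that $Z_j=1$ given its predecessors.

With probability tending to one, $Z_i=\mathbf 1\{X_i>0\}$ for all $i$. The fitted conditional law of $X_j$ therefore approaches the mixture of zero and $\mathrm{Poisson}(N)$ with weights $1-b(Z)$ and $b(Z)$. Its rate must diverge in probability, so its zero-inflation probability approaches $1-b(Z)$. Since $Z$ has full support and is independent of $Y$, the fitted coefficients satisfy

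$$
\delta_N+\sum_{i\in P_j^\sigma}\alpha_{N,i}Y_iz_i\longrightarrow\operatorname{logit}\{1-b(z)\}\quad\text{in probability, for every }z.
$$

The left side is affine in $z$, so the limit is affine. Thus $\sigma$ is logistic, and hence pure. We can now fix $N$ so that every pure ordering has smaller $D_N$ than every mixed ordering.

**The barrier.** An R2R move replaces at most one of the last two nodes. A path along which $D_N$ does not increase, started with its last two nodes in $V_1$, therefore keeps its last two nodes in $V_1$. It never reaches a topological ordering. Such starts form a fraction $(3\cdot2)/(6\cdot5)=1/5$ of all orderings.

Now take $p/6$ independent copies of this model. Assumptions 1–3 hold with constants independent of $p$. Conditionally on their values, regressors from other copies only shift intercepts, so they cannot improve an expected log-likelihood. Thus $D$ is the sum of the divergences of the induced orderings of the copies. An R2R move alters at most one induced ordering, and does so by an R2R move. Under a uniform start, the induced orderings are independent and uniform. Some copy is therefore trapped with probability at least $1-(4/5)^{p/6}$.

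**The sample score.** Let $D^M$ be the version of $D$ with coefficients in $[-M,M]$, so that $D^M\downarrow D$. All exponential moments of the counts are finite, and the ZIO penalty is $O(\log n)$. By the uniform law of large numbers, the ZIO score divided by $2n$ converges in probability to a constant minus $D^M(\sigma)$.

Let $g$ be the smallest positive difference between values of $D$, and take $M$ with $\max_\sigma(D^M-D)<g/3$. With probability tending to one, all sampling errors are below $g/3$. No accepted move then increases $D$, and the second claim follows. ∎

### A6 Proof of Theorem 4

*Proof.* Choose $L=O(\log(2/\theta))$ with $\zeta_L\le\varepsilon$, so that (A6) holds for $R_j^L$ in every dataset. On $|t|\le(B+1)L$, the truncated loss and its derivative are bounded by $CL^3e^{(B+1)L}$. The class $\mathcal F([p]\setminus\{j\})$ is the convex hull of $O(p)$ functions bounded by $(B+1)L$ on truncated counts.

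Symmetrization, the contraction inequality, the finite-class maximal inequality and the bounded differences inequality bound the uniform error of the empirical risk by

$$
CL^4e^{(B+1)L}\sqrt{\log(pK/\tau)/n_k},
$$

for all $j$ and $k$, with probability at least $1-\tau$. The sample size condition makes this at most $\varepsilon$. For a set $A$ that is ancestral in every graph, the computed minimum over $\mathcal F(A\setminus\{j\})$ is then at least $-3\varepsilon$ at a sink and at most $-6\varepsilon$ at a non-sink. So a node $j$ with predecessors $A\setminus\{j\}$ is unflagged exactly when it is a sink of $A$ in every graph.

Given $\sigma$, let $t$ be its last flagged position, with $t=0$ if there is none. Downward induction from $s=p$ shows that $\{\sigma_1,\dots,\sigma_s\}$ is ancestral in every graph for all $s\ge t$. Hence $t=0$ implies that $\sigma$ is a common ordering. Conversely, a common ordering has no flags. This proves claim 1.

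If $t>0$, take the last member of $\{\sigma_1,\dots,\sigma_t\}$ under a common ordering. It is a sink of this set in every graph, so it differs from $\sigma_t$. Moving it to position $t$ leaves no flag at any position from $t$ onward. The score rises from at most $-2^t$ to at least $-(2^t-2)$, which proves claim 2.

An accepted move cannot increase $t$. While $t>0$, each proposal decreases $t$ with probability at least $1/\{p(p-1)\}$. At most $p$ decreases are needed, so the expected number of proposals is at most $p^2(p-1)<p^3$. ∎
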